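# Uniqueness of Static-Dynamic Hedges under Shortfall Risk without an Equivalent Dual Optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exotic option is hedged by dynamic trading in a stock and a static position in other options, under shortfall risk with loss exponent $p>1$. İlhan, Jonsson and Sircar proved that the position in non-redundant options is unique if the stock is continuous and the dual optimizer is equivalent to the physical measure. We replace these two hypotheses by a non-attainability criterion, which is sharp for continuous prices. We then verify the criterion in smooth one-factor diffusion models with bounded Sharpe ratio and bounded, non-degenerate diffusion coefficients. If the volatility function has non-vanishing derivative, the optimal position in puts with distinct strikes is unique for every $p$ and every exotic with finite moments of all orders. For exotics that are only in $L^p$, uniqueness holds when $p\le4$ and can fail for each $p>4$. For exotics with all moments, we also prove uniqueness of hedges in bounded path-dependent claims on a correlated non-traded asset, provided the claims are linearly independent modulo constants.

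## 1 Introduction

The seller of an exotic payoff $G^e$ can trade a stock $S$ dynamically, and can sell quantities $\lambda\in\mathbb R^n$ of options $G=(G_1,\dots,G_n)$ at prices $g$. Given a convex risk measure $\rho$, the hedging problem is

$$\inf_{\lambda,\theta}\ \rho\Big(\int_0^T\theta\,dS-G^e-\lambda\cdot(G-g)\Big).$$

Under the entropic risk measure, the optimal $\lambda$ is unique whenever the options are non-redundant [9]. For shortfall risk with a power loss function, İlhan, Jonsson and Sircar [10, Theorem 3.2] obtain uniqueness under two further hypotheses: $S$ is continuous, and the martingale measure $Q^*$ solving the dual problem is equivalent to the physical measure $P$. They show by a four-state example that equivalence is not necessary.

### Hedging When the Dual Optimizer Is Not Equivalent

Equivalence is a severe restriction. If a bounded exotic is not priced uniquely by the traded options, equivalence fails at every static position once the shortfall threshold is small (Proposition 2.5). Our aim is to prove uniqueness from assumptions on the model and the payoffs alone.

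In Section 2, we show for any locally bounded $S$ that non-uniqueness forces a portfolio of the options to be replicable under $Q^*$. For continuous $S$ we prove a converse. This step is short, and it contains the theorem of [10].

The main work is to exclude such replication when $Q^*$ is only absolutely continuous and need not be Markovian. Section 3 does so in the diffusion model of [10, Section 5] with bounded stock drift. We treat puts under stochastic volatility and general bounded claims on a correlated non-traded asset. Section 4 shows that the correlation assumption cannot be dropped, and that $p=4$ is the exact threshold for hedging $L^p$ exotics with puts in this class of models. Section 5 concludes.

## 2 Problem Formulation & a General Criterion

### 2.1 Dynamic Hedging under Shortfall Risk

Let $S$ be a locally bounded semimartingale on $(\Omega,\mathcal F_T,\mathbb F,P)$, with the usual conditions and zero interest rate. Let $\mathcal M^a$ and $\mathcal M^e$ be its absolutely continuous and its equivalent local martingale measures. A subscript $r$ restricts to densities in $L^r(P)$.

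Fix $p>1$, its conjugate exponent $q$, and a threshold $\xi>0$. Put $\kappa=(p\xi)^{1/p}$. Throughout, $\mathcal M^e_q\ne\emptyset$, $G$ is bounded, and $G^e\in L^p$. For $X\in L^p$, define

$$\rho(X)=\inf\{m:\|(-m-X)^+\|_p\le\kappa\},\qquad u(X)=\inf_{V\in\mathcal C}\rho(V-X).$$

Here $\mathcal C$ consists of the bounded claims that can be super-hedged at zero cost with wealth bounded below. For bounded $X$, it is shown in [10, (3.4)] that

$$u(X)=\max_{Q\in\mathcal M^a_q}\Big(\mathbb E^Q[X]-\kappa\Big\|\frac{dQ}{dP}\Big\|_q\Big).\tag{2.1}$$

This extends to $X\in L^p$. Both sides are convex, and the left dominates the right by Hölder's inequality. Both are at most $\|X'\|_\infty$ on the $L^p$-ball of radius $\kappa$ about any bounded $X'$. They are therefore continuous, and agree by density.

Choosing $\|X-X'\|_p\le\kappa/2$ shows that maximizing sequences are bounded in $L^q$, so the maximum is attained. The maximizer $Q_X$ is unique, since the norm is strictly convex on densities.

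Differentiation along segments, as in [10, Lemma 3.5], shows that $Q\in\mathcal M^a_q$ with density $D$ equals $Q_X$ if and only if

$$\mathbb E^{Q'}[Z]\le\mathbb E^Q[Z]\quad\text{for all }Q'\in\mathcal M^a_q,\qquad Z=X-\kappa\big(D/\|D\|_q\big)^{q-1}.\tag{2.2}$$

In that case $\mathbb E^Q[Z]=u(X)$.

Write $w(\lambda)=u(G^e+\lambda\cdot G)$ and $Q^\lambda=Q_{G^e+\lambda\cdot G}$. An *optimal static hedge* is a minimizer of $w(\lambda)-\lambda\cdot g$. The vector $\mathbb E^{Q^\lambda}[G]$ is a subgradient of $w$. It is continuous in $\lambda$ by weak compactness and uniqueness of the maximizer. Hence $w$ is $C^1$ and $\nabla w(\lambda)=\mathbb E^{Q^\lambda}[G]$.

### 2.2 Attainability and Strict Convexity

**Definition 2.1.** Let $Q\in\mathcal M^a$. A claim $F\in L^1(Q)$ is *$Q$-attainable* if $\mathbb E^{Q'}[F]=\mathbb E^Q[F]$ for every $Q'\in\mathcal M^a$ that has a bounded density with respect to $Q$.

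**Theorem 2.2.** *Let $\eta\in\mathbb R^n\setminus\{0\}$.*

*(a) If $w$ is affine on a non-trivial segment with direction $\eta$ that contains $\lambda$, then $\eta\cdot G$ is $Q^\lambda$-attainable.*

*(b) Suppose $S$ is continuous and $\eta\cdot G$ is $Q$-attainable for some $Q\in\mathcal M^a_q$. Then there is $G^e\in L^p$ for which $Q^{t\eta}=Q$ whenever $|t|\le1$. All these positions are optimal at $g=\mathbb E^Q[G]$. If $dQ/dP$ is bounded, $G^e$ can be chosen bounded.*

Thus an optimal $\lambda^*$ is unique if no non-zero portfolio of the options is $Q^{\lambda^*}$-attainable. For continuous $S$, the function $w$ is strictly convex for every $G^e\in L^p$ if and only if no such portfolio is attainable under any member of $\mathcal M^a_q$.

The proof uses a standard lemma. Let $\mathcal K$ be the span of the gains $f\cdot(S_{T_2}-S_{T_1})$, where $T_1\le T_2$ are stopping times, $S^{T_2}$ is bounded, and $f$ is bounded and $\mathcal F_{T_1}$-measurable. A probability $Q\ll P$ belongs to $\mathcal M^a$ exactly when it annihilates $\mathcal K$.

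**Lemma 2.3.** *If $F$ is $Q$-attainable, then $F-\mathbb E^Q[F]$ lies in the $L^1(Q)$-closure of $\mathcal K$, and for some $\theta$,*

$$\mathbb E^Q[F\mid\mathcal F_t]=\mathbb E^Q[F]+\int_0^t\theta\,dS\qquad Q\text{-a.s.}$$

*If also $Q\sim P$ and $F$ is bounded above, then $\mathbb E^{Q'}[F]\ge\mathbb E^Q[F]$ for all $Q'\in\mathcal M^e$.*

*Proof.* Suppose $h\in L^\infty$ annihilates $\mathcal K$ under $Q$. For small $\varepsilon$, the measure $(1+\varepsilon(h-\mathbb E^Qh))\,Q$ belongs to $\mathcal M^a$. Thus $\mathbb E^Q[h(F-\mathbb E^QF)]=0$, and Hahn–Banach gives the first claim.

The terminal values of uniformly integrable martingales $\int\theta\,dS$ form a closed subspace of $L^1(Q)$ [15, Corollary 2.5.2], which gives the representation. Finally, a stochastic integral against a local martingale is a submartingale if it is bounded above [2]. □

*Proof of Theorem 2.2.* (a) Put $Q=Q^\lambda$ and take another point $\lambda'$ of the segment. Then $w(\lambda')=w(\lambda)+(\lambda'-\lambda)\cdot\mathbb E^Q[G]$, so $Q^{\lambda'}=Q$.

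If $Q'\in\mathcal M^a$ has bounded density with respect to $Q$, then $Q\pm\varepsilon(Q'-Q)\in\mathcal M^a_q$ for small $\varepsilon$. Hence (2.2) is an equality for this $Q'$, at both $\lambda$ and $\lambda'$. Subtracting the two equalities proves the claim.

(b) Put $F=\eta\cdot G$ and $D=dQ/dP$. By Lemma 2.3, there are simple wealth processes starting at $\mathbb E^Q[F]$ whose terminal values converge to $F$ in $L^1(Q)$. Stop them when their absolute value reaches $\|F\|_\infty+1$. By Doob's inequality, the stopped terminal values still converge to $F$ in probability on $\{D>0\}$. By continuity of $S$, they are bounded by $\|F\|_\infty+1$. With $M=2\|F\|_\infty+1$, we obtain

$$|\mathbb E^{Q'}[F]-\mathbb E^Q[F]|\le M\,Q'(D=0),\qquad Q'\in\mathcal M^a.$$

Set $G^e=\kappa(D/\|D\|_q)^{q-1}-M\mathbf 1_{\{D=0\}}$. Then (2.2) holds for $X=G^e+tF$ whenever $|t|\le1$. □

**Corollary 2.4.** *Suppose that for each $\eta\neq0$ the map $Q\mapsto\mathbb E^Q[\eta\cdot G]$ is non-constant on $\mathcal M^e_q$. If $Q^\lambda\sim P$, then $w$ is strictly convex at $\lambda$.*

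*Proof.* Combine Theorem 2.2(a) with Lemma 2.3 applied to $\pm\eta\cdot G$. □

This is [10, Theorem 3.2] without continuity of $S$. The next result shows the limits of its remaining hypothesis.

**Proposition 2.5.** *If $X$ is bounded and $Q_X\sim P$, then $u(X)\le\inf_{Q\in\mathcal M^e}\mathbb E^Q[X]$. Consequently, suppose $G^e$ is bounded and two measures in $\mathcal M^a_q$ give equal prices to $G$ but different prices to $G^e$. Then, for all sufficiently small $\xi$, no $Q^\lambda$ is equivalent to $P$.*

*Proof.* As in the proof of Theorem 2.2(a), the variable $Z$ in (2.2) is $Q_X$-attainable. Since $Z\le X$, Lemma 2.3 gives the first claim.

Average the two given measures with a fixed member of $\mathcal M^e_q$. This gives equivalent measures $Q_1,Q_2$, labelled so that $\mathbb E^{Q_1}[G^e]>\mathbb E^{Q_2}[G^e]$. If some $Q^\lambda\sim P$, the first claim and (2.1) yield

$$\mathbb E^{Q_1}[G^e]-\mathbb E^{Q_2}[G^e]\le\kappa\|dQ_1/dP\|_q.$$

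This fails for small $\xi$. □

## 3 Diffusion Models

Let $\mathbb F$ be generated by independent Brownian motions $W^1,W^2$, and let

$$dS_t=S_t\big(\mu(Y_t)\,dt+\sigma(Y_t)\,dW^1_t\big),\qquad dY_t=b(Y_t)\,dt+a(Y_t)\big(\nu\,dW^1_t+\nu'\,dW^2_t\big),$$

where $S_0>0$, $|\nu|<1$ and $\nu'=\sqrt{1-\nu^2}$.

**Assumption 3.1.** The functions $\mu,\sigma,a,b$ are smooth, with bounded derivatives of every positive order. The functions $\mu,\sigma,a$ are bounded, and $\sigma,a$ are bounded below by a positive constant.

Put $\vartheta=\mu/\sigma$, $b^0=b-\nu a\vartheta$ and $W=W^1+\int\vartheta\,dt$. Let $Q\in\mathcal M^a$ have density process $D$. By martingale representation and Girsanov's theorem, there is a process $\gamma$ such that $W$ and $B=W^2-\int\gamma\,dt$ are independent $Q$-Brownian motions and, $Q$-a.s.,

$$\begin{aligned}dS&=\sigma S\,dW,\qquad dY=(b^0+\nu'a\gamma)\,dt+a(\nu\,dW+\nu'\,dB),\\ d\log D&=-\vartheta\,dW+\gamma\,dB+\tfrac12(\vartheta^2+\gamma^2)\,dt.\end{aligned}\tag{3.1}$$

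The minimal martingale measure $Q^0\in\mathcal M^e_q$ corresponds to $\gamma=0$. We write $L^{\infty-}=\bigcap_{r<\infty}L^r(P)$ and

$$\mathcal P=\{\mathbb E^Q[G]:Q\in\mathcal M^a_q\}.$$

### 3.1 Uniqueness of the Static Position

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $p>1$ and $\xi>0$. Suppose that one of the following holds.*

*(a) The derivative $\sigma'$ never vanishes, and $G_i=(K_i-S_T)^+$ with distinct $K_i>0$. Either $G^e\in L^{\infty-}$, or $p\le4$ and $G^e\in L^p$.*

*(b) The correlation $\nu$ is non-zero, the $G_i$ are bounded measurable functionals of the path of $Y$, the random variables $1,G_1,\dots,G_n$ are linearly independent, and $G^e\in L^{\infty-}$.*

*Then $w$ is strictly convex on $\mathbb R^n$, and $\nabla w$ is a homeomorphism onto the interior of $\mathcal P$. An optimal static hedge exists exactly when $g\in\operatorname{int}\mathcal P$. It is unique and depends continuously on $g$.*

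**Remark 3.3.** The exotic may depend on the whole paths of $S$ and $Y$, and all bounded exotics are covered for every $p$. Puts can be replaced by calls, which adds a linear function to $w$. After taking the logarithm of $Y$, part (b) applies to the model used numerically in [10, Section 5.2].

**Remark 3.4.** The theorem covers cases in which no $Q^\lambda$ is equivalent. For instance, in (a) let $G^e$ be a put with a further strike. The price set of the $n+1$ puts has non-empty interior, so Proposition 2.5 applies.

We need three lemmas, proved in the following subsections under Assumption 3.1.

**Lemma 3.5.** *If $X\in L^{\infty-}$, then $dQ_X/dP\in L^{\infty-}$.*

**Lemma 3.6.** *Suppose $\sigma'$ never vanishes. A non-zero combination of puts with distinct positive strikes is not $Q$-attainable for any $Q\in\mathcal M^a_{4/3}$.*

**Lemma 3.7.** *Suppose $\nu\ne0$. A bounded functional of $Y$ that is not $P$-a.s. constant is not $Q$-attainable for any $Q\in\mathcal M^a$ with density in $L^{\infty-}$.*

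*Proof of Theorem 3.2.* If $p\le4$, then $q\ge4/3$. The lemmas and Theorem 2.2(a) therefore give strict convexity in all cases. So $\nabla w$ is continuous and injective. By invariance of domain, it is a homeomorphism onto an open set, which is contained in $\mathcal P$.

Any $g\in\operatorname{int}\mathcal P$ is interior to the convex hull of finitely many points $\mathbb E^{Q_j}[G]$ with $Q_j\in\mathcal M^a_q$. By (2.1),

$$w(\lambda)-\lambda\cdot g\ge\max_j\lambda\cdot(\mathbb E^{Q_j}[G]-g)-C.$$

The right side is coercive, so a minimizer exists and $g$ is in the range of $\nabla w$. □

### 3.2 Proof of Lemma 3.5

We compare $Q_X$ with the $q$-optimal measure. Appendix A provides bounded processes $\gamma^\circ,\pi$ and a constant $c_0>0$ such that

$$D^\circ=\mathcal E\Big(-\!\int\vartheta\,dW^1+\int\gamma^\circ dW^2\Big),\qquad\Pi=\mathcal E\Big(\int\pi\,dW\Big),\qquad(D^\circ_T)^{q-1}=c_0\Pi_T.\tag{3.2}$$

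The variables $D_T^\circ$ and $\Pi_T$ have all positive and negative moments. Moreover, $\Pi$ is a martingale under every member of $\mathcal M^a$.

Let $D$ be the density process of $Q_X$, and put $dR=D^\circ_T\Pi_T\,dP$. Then $L=D/D^\circ$ is a continuous $R$-martingale with $L_0=1$ and $L_T\in L^q(R)$.

For $l>1$, let $A_l=\{\sup_tL_t\ge l\}$. Follow $Q_X$ until $L$ reaches $l$, and follow the $q$-optimal measure afterwards. The resulting member of $\mathcal M^a_q$ has density $lD^\circ_T$ on $A_l$ and $D_T$ elsewhere. Insert it in (2.2), and use (3.2) and $\mathbb E^R[L_T-l;A_l]=0$. This gives

$$\mathbb E^R[\Delta;A_l]\le\mathbb E^R\big[|L_T-l|X';A_l\big],\qquad\Delta=(L_T-l)(L_T^{q-1}-l^{q-1})\ge0.$$

Here $X'$ is a fixed multiple of $|X|/\Pi_T$, so it has all moments under $R$.

On $\{L_T>3l/2\}$ we have $\Delta\ge cL_T^q$. Off this event, $|L_T-l|\le l$. Young's inequality thus gives $|L_T-l|X'\le lX'+\Delta/2+C(X')^p$. Combining this with the maximal inequality for the submartingale $((L-3l/2)^+)^q$, we get

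$$(l/2)^qR(A_{2l})\le\mathbb E^R[L_T^q;L_T>3l/2]\le Cl\,\mathbb E^R[X'+(X')^p;A_l].$$

By Hölder's inequality, for every $\varepsilon\in(0,1)$,

$$R(A_{2l})\le C_\varepsilon\,l^{1-q}R(A_l)^{1-\varepsilon}.$$

Hence a bound $R(A_l)\le Cl^{-k}$ improves to one with exponent $k+(q-1)/2$. Starting from $k=0$, we find that $L_T$ has all moments under $R$. Since $D^\circ_T$ and $dP/dR$ also have all moments, $D_T\in L^{\infty-}$. □

### 3.3 Proof of Lemma 3.6

Suppose $F=\sum_i\eta_i(K_i-S_T)^+$ is $Q$-attainable, with $\eta_1\ne0$ and $Q\in\mathcal M^a_{4/3}$. We estimate $\int\gamma^2dt$ along paths that stay near $K_1$. Integrability of the density gives an upper bound, and attainability gives an incompatible lower bound.

In this subsection $\mathbb E=\mathbb E^Q$ and $\tau=T-t$. For a positive deterministic function $f$, the notation $U=O(f)$ means $\|U_t\|_{L^k(Q)}\le C_kf(t)$ for all finite $k$ and all $t<T$.

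**Step 1: error estimates.** By (3.1), the process $D_t^{-1/2}\exp(\frac18\int_0^t(\vartheta^2+\gamma^2)\,du)$ is a positive $Q$-local martingale. Also $\mathbb E[D_T^{1/3}]<\infty$. Hölder's inequality with weights $2/5$ and $3/5$ gives

$$\mathbb E\exp\Big(\frac1{20}\int_0^T\gamma^2dt\Big)<\infty.\tag{3.3}$$

In particular $\log D=O(1)$. Hölder's inequality also gives $Y=O(1)$.

Let $H_i(t,s,y)$ be the Black–Scholes price of the $i$th put at volatility $\sigma=\sigma(y)$. With $\varphi$ the standard normal density, put

$$x_i=\frac{\log(s/K_i)}{\sigma\sqrt\tau}-\frac{\sigma\sqrt\tau}2,\qquad\Gamma_i=\frac{\varphi(x_i)}{\sigma\sqrt\tau},\qquad\bar\Gamma=\sum_i(1+|x_i|)^5\Gamma_i\le C\tau^{-1/2}.$$

We evaluate these functions along $(t,S_t,Y_t)$. The operator $\mathcal B=\partial_t+\frac12\sigma^2s^2\partial_s^2$ annihilates $H_i$, $\Gamma_i$ and $s\partial_s\Gamma_i$. Moreover,

$$\partial_yH_i=K_i\sigma\sigma'\tau\Gamma_i,\qquad|(s\partial_s)^k\partial_y^l\Gamma_i|\le C\tau^{-k/2}(1+|x_i|)^{k+2l}\Gamma_i.\tag{3.4}$$

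Call a process *negligible* if it has the form $\bar\Gamma\,(O(\tau^{-1/2})+O(1)\gamma)$. This class is stable under multiplication by $O(1)$ processes. Itô's formula gives

$$d\Gamma_i=(\text{negligible})\,dt+\bar\Gamma\,O(\tau^{-1/2})\,dW+\bar\Gamma\,O(1)\,dB.\tag{3.5}$$

The stochastic integrals whose expectations we take below are square-integrable on compact subintervals of $[0,T)$.

We claim that every negligible $A$ satisfies

$$\mathbb E\int_t^T|A_u|\,du\le C\tau^{1/8}.\tag{3.6}$$

Let $m_0(t)=\sum_i\mathbb E\Gamma_i(t)$ and $U=O(1)$. If $|U|$ and $(1+|x_i|)^5$ are both at most $\tau^{-1/8}$, then $(1+|x_i|)^5\Gamma_i|U|\le\tau^{-1/4}\Gamma_i$. Otherwise, this product is at most $C(|U|+|U|^5)$. Thus

$$\mathbb E[\bar\Gamma_t|U_t|]\le C\tau^{-1/4}(1+m_0(t)).\tag{3.7}$$

Since $\bar\Gamma|U\gamma|\le\gamma^2+C\tau^{-1/2}\bar\Gamma U^2$, equation (3.5) yields

$$m_0(t)\le C+C\int_0^t(T-u)^{-3/4}(1+m_0(u))\,du.$$

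So $m_0$ is bounded, by Gronwall's lemma. Now (3.6) follows from (3.7), (3.3) and Cauchy–Schwarz.

**Step 2: the strike carries positive weight.** Let $0\le\chi(s,y)\le1$ be smooth, with compact support in $(0,\infty)\times\mathbb R$ avoiding the lines $s=K_i$ for $i\ne1$. The process $\Phi=\chi\Gamma_1$ also has the form (3.5). Hence $m(t)=\mathbb E\Phi_t$ has a limit $m$ as $t\uparrow T$, and

$$|m(t)-m|\le C\tau^{1/8}.\tag{3.8}$$

We show that $\chi$ can be chosen with $m>0$.

Let $\hat D=\mathcal E(-\int x_1\tau^{-1/2}dW)$. Since $X=\log(S/K_1)$ has Gaussian tails, Novikov's criterion on short intervals shows that $\hat D$ is a martingale on $[0,T)$. It defines a measure $\hat Q$ on each $\mathcal F_t$ with $t<T$, under which $\hat W=W+\int x_1\tau^{-1/2}dt$ and $B$ are Brownian motions. We have

$$dX=-\frac X\tau\,dt+\sigma\,d\hat W,\qquad X_t=\tau\Big(\frac{X_0}T+\int_0^t\frac{\sigma\,d\hat W_u}{T-u}\Big).$$

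Each $\hat Q$-moment of $x_1$ is therefore bounded in $t$, and $\hat{\mathbb E}\log\hat D_t\le C\log(T/\tau)$. The entropy inequality $\hat{\mathbb E}U\le\hat{\mathbb E}\log\hat D_t+\log\mathbb Ee^U$, together with (3.3), gives

$$\hat{\mathbb E}\int_0^t\gamma^2du\le C\big(1+\log(T/\tau)\big),\qquad\text{so}\qquad\int_0^T\sqrt\tau\,\hat{\mathbb E}\gamma_t^2\,dt<\infty.$$

Cauchy–Schwarz now bounds $\hat{\mathbb E}(\int_0^t|\gamma|\,du)^2$ uniformly in $t$. Gronwall's lemma then bounds $\hat{\mathbb E}Y_t^2$.

Put $\Psi=\log(\Gamma_1/\hat D)$. Since $\mathcal B\Gamma_1=0$ and $\sigma s\partial_s\Gamma_1=-x_1\tau^{-1/2}\Gamma_1$, Itô's formula gives

$$d\Psi=U^1dY+U^2\tau^{-1/2}dt,\qquad|U^1|+|U^2|\le C(1+x_1^4).$$

Using $|U^1\gamma|\le\tau^{-1/2}(U^1)^2+\sqrt\tau\gamma^2$, we conclude that $\hat{\mathbb E}|\Psi_t|$ is bounded.

There is thus an $r$ such that, for each $t<T$, the event $\{|Y_t|+|\Psi_t|+|x_1(t)|\le r\}$ has $\hat Q$-probability at least $1/2$. Choose $\chi=1$ near $\{K_1\}\times[-r,r]$. Then $m(t)=\hat{\mathbb E}[\chi e^{\Psi_t}]\ge e^{-r}/2$ for $t$ near $T$, so $m>0$.

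**Step 3: the upper bound.** Let $I(t)=\mathbb E\int_0^t\Phi\gamma^2du$. The drift of $\Phi\log D$ is $\frac12\Phi\gamma^2$ plus a negligible process. By (3.6) and Jensen's inequality, for $t$ near $T$,

$$\tfrac12I(t)-C\le\mathbb E[\Phi_t\log D_t]\le3m(t)\log\frac{\mathbb E[\Phi_tD_t^{1/3}]}{m(t)}.$$

The variables $\sqrt\tau\,\Phi_t$ are uniformly bounded and tend to zero in $L^1(Q)$. Since $D^{4/3}$ is a $P$-submartingale,

$$\sqrt\tau\,\mathbb E[\Phi_tD_t^{1/3}]\le\mathbb E[\sqrt\tau\,\Phi_tD_T^{1/3}]\longrightarrow0.$$

Together with (3.8) and $m>0$, this gives

$$I(t)-3m\log(1/\tau)\longrightarrow-\infty\qquad\text{as }t\uparrow T.\tag{3.9}$$

**Step 4: the lower bound.** Let $0<\varepsilon<1$ and $\bar\tau=\tau+\varepsilon$. All constants below are independent of $\varepsilon$. Define the Gaussian processes

$$M=\int\bar\tau^{-2}dB,\qquad z=\bar\tau^{3/2}M=O(1).$$

We have $d(z^2)=(1-3z^2)\bar\tau^{-1}dt+2z\bar\tau^{-1/2}dB$. The drift of $\Phi z^2\ge0$ is therefore $\Phi(1-3z^2)/\bar\tau$ plus a negligible process. By (3.6) and (3.8),

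$$3\,\mathbb E\int_0^T\frac{\Phi z^2}{\bar\tau}\,dt\le m\log(1/\varepsilon)+C.\tag{3.10}$$

We approximate the price of $F$ using the first-order skew correction familiar from [7]:

$$H=\sum_i\eta_i\Big(H_i+\tfrac12K_i\nu a\sigma^2\sigma'\tau^2\,s\partial_s\Gamma_i\Big).$$

This process is bounded and converges to $F$. Applying $\mathcal B$ to the correction cancels the mixed term $\nu a\sigma\,s\partial_s\partial_yH_i$ in Itô's formula. Hence (3.4) gives

$$dH=v\,(dB+\gamma\,dt)+\bar\Gamma\,O(\tau)\,dt+O(1)\,dW,\qquad v=\nu'a\sigma\sigma'\tau\sum_i\eta_iK_i\Gamma_i+\bar\Gamma\,O(\tau^{3/2}).$$

The function $\tilde\chi=\chi/(\eta_1K_1\nu'a\sigma\sigma')$ is smooth with compact support. On this support, $1\le C\sqrt\tau(1+|x_i|)$ for $i\ne1$. Thus

$$v\tilde\chi=\tau\Phi+\bar\Gamma\,O(\tau^{3/2}).$$

Let $N=\int\tilde\chi\,dM$. Integration by parts gives

$$\tilde\chi M-N=\int M\,d\tilde\chi+\langle M,\tilde\chi\rangle=O(\bar\tau^{-1}).$$

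For this estimate, apply the Burkholder–Davis–Gundy inequality to the martingale part, and Cauchy–Schwarz with (3.3) to the term containing $\gamma$.

By Lemma 2.3, $\mathbb E[F\mid\mathcal F_t]$ is a bounded martingale driven by $W$. It is orthogonal to $N$, so $\mathbb E[FN_T]=0$. Apply Itô's formula to $HN$, let $t\uparrow T$, and use (3.6) for the negligible terms. We obtain

$$\Big|\,\mathbb E\int_0^T\frac\tau{\bar\tau}\,\Phi\Big(\frac1{\bar\tau}+\frac{\gamma z}{\sqrt{\bar\tau}}\Big)dt\,\Big|\le C.$$

By (3.8), the first summand contributes at least $m\log(1/\varepsilon)-C$. For the second, use $|\gamma z|/\sqrt{\bar\tau}\le\gamma^2/6+3z^2/(2\bar\tau)$ and (3.10). It follows that

$$3m\log(1/\varepsilon)-C\le\mathbb E\int_0^T\frac\tau{\bar\tau}\,\Phi\gamma^2dt=\int_0^T\frac\varepsilon{\bar\tau^2}\,I(t)\,dt.\tag{3.11}$$

As $\varepsilon\downarrow0$, the kernel $\varepsilon\bar\tau^{-2}dt$ converges to the unit mass at $T$. Its integral against $\log(1/\tau)$ is at most $\log(1/\varepsilon)+C$. By (3.9), the right side of (3.11) minus $3m\log(1/\varepsilon)$ tends to $-\infty$. This is a contradiction. □

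### 3.4 Proof of Lemma 3.7

Suppose such a functional $F$ is $Q$-attainable. By Lemma 2.3, $V_t=\mathbb E^Q[F\mid\mathcal F_t]$ is driven by $W$ alone. Following Burkholder's special function method [4], we construct a positive, dominated local submartingale that tends to zero.

**Step 1: normalization.** Define

$$F_t=\mathbb E^{Q^0}[F\mid\mathcal F_t],\qquad\Sigma_t=\mathbb E^{Q^0}[F^2\mid\mathcal F_t]-F_t^2,\qquad\zeta=\inf\{t:\Sigma_t=0\}\le T.$$

By assumption $\Sigma_0>0$. Under $Q^0$, the process $Y$ is a strong solution driven by $\tilde W=\nu W+\nu'W^2$. Hence there are processes $\omega,h$ on $[0,\zeta)$ such that

$$dF_t=\sqrt\Sigma\,\omega\,d\tilde W,\qquad d\Sigma=\Sigma(-\omega^2dt+h\,d\tilde W).$$

The normalized difference $z=(F_t-V_t)/\sqrt{\Sigma_t}$ satisfies

$$dz=\psi_1dW+\psi_2(dB+\gamma\,dt)+\alpha\,dt$$

for some process $\psi_1$, where

$$\psi_2=\nu'\big(\omega-\tfrac12zh\big),\qquad\alpha=\tfrac12z\omega^2+\tfrac18zh^2-\tfrac12h(\nu\psi_1+\nu'\psi_2).$$

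For a smooth even function $k$, put $\Theta=\log\Sigma+k(z)$. Its $dW$ coefficient is $\mathcal L=\nu h+k'\psi_1$. Its $Q$-drift is $\mathcal Q+\gamma(\nu'h+k'\psi_2)$, where

$$\mathcal Q=-\omega^2-\tfrac12h^2+k'\alpha+\tfrac12k''(\psi_1^2+\psi_2^2).$$

**Step 2: the choice of $k$.** For fixed $z$, regard $\mathcal Q$ as a quadratic form in $(\omega,h,\psi_1)$. We make it positive definite on the plane $\mathcal L=0$.

Write $\ell=k'/z$ and $\beta=zk'$, and let $M$ be large, depending on $\nu$. Set $k'(z)=M\tan(Mz/\nu^2)$ on $[0,z_0]$, where $z_0<1$ is the first point at which $\beta=M$. Continue $k$ smoothly so that $\ell$ is non-decreasing on $[0,1]$, while $\beta$ is non-decreasing on $[0,\infty)$ and equals a constant $\beta_\infty$ on $[2,\infty)$.

Assume $\mathcal L=0$. The term $-\frac12k'h\nu\psi_1=\frac12\nu^2h^2$ in $\mathcal Q$ is then non-negative, and we drop it.

For $|z|\le1$ we have $k''\ge\ell\ge M$. With some $c=c(\nu)>0$,

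$$\begin{aligned}\mathcal Q&\ge-\omega^2-\tfrac12h^2+\tfrac\ell2\big[\tfrac14\nu^2z^2h^2+\nu'^2(\omega-zh)^2\big]+\tfrac12k''\psi_1^2\\&\ge(c\ell-1)\omega^2+(c\beta-\tfrac12)h^2+\tfrac12k''\psi_1^2.\end{aligned}$$

If $z_0\le|z|\le1$, this is positive definite for large $M$. If $|z|\le z_0$, it is positive definite on $\mathcal L=0$, because $\nu^2k''=M^2+(k')^2$ and $\nu^2h^2=(k')^2\psi_1^2$.

For $|z|\ge1$ we have $k''\ge-\ell$, $\beta\ge M$ and $\ell\psi_1^2=\nu^2h^2/\beta$. Therefore

$$\begin{aligned}\mathcal Q&\ge-\omega^2-\tfrac12h^2+\tfrac\ell2\big[(z^2-\nu'^2)\omega^2+\tfrac14(1+\nu'^2)z^2h^2-\psi_1^2\big]\\&\ge\Big(\frac{\nu^2\beta}2-1\Big)\omega^2+\Big(\frac\beta8-\frac12-\frac1{2\beta}\Big)h^2.\end{aligned}$$

This is again positive definite on $\mathcal L=0$.

In the variables $(\omega,h,\psi_1/\sqrt{1+z^2})$, the coefficients of $\mathcal Q$ and $\mathcal L$ extend continuously to $z\in[-\infty,\infty]$. The last bound persists at $z=\pm\infty$. By compactness, there are $N\ge1$ and $\varepsilon>0$ such that

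$$\mathcal Q+\tfrac N2\mathcal L^2\ge\varepsilon(\omega^2+h^2)$$

for all values of the variables. Since $|\nu'h+k'\psi_2|\le C(|\omega|+|h|)$, we obtain

$$\operatorname{drift}(\Theta)+\tfrac N2\mathcal L^2\ge-C_1\gamma^2.\tag{3.12}$$

**Step 3: the contradiction.** Let $L$ be the density process of $Q$ with respect to $Q^0$, so that $d\log L=\gamma\,dB+\frac12\gamma^2dt$. Take $r\ge\max(2NC_1,N\beta_\infty)$. By (3.12), $J=L^re^{N\Theta}$ is a local $Q$-submartingale on $[0,\zeta)$.

Put $\Lambda_t=\mathbb E^{Q^0}[L_T^2\mid\mathcal F_t]^{1/2}\ge L_t$. Bayes' formula and Cauchy–Schwarz give $|z|\le\Lambda/L$. As $e^{k(z)}\le C(1+|z|)^{\beta_\infty}$, we have

$$J\le C\,\Sigma^N\Lambda^r.$$

By Doob's and Hölder's inequalities, $\sup_t\Lambda_t$ has all moments under $Q$. The process $\Sigma$ is bounded and tends to zero at $\zeta$. Dominated convergence along a localizing sequence gives $J_0\le0$, whereas $J_0>0$. □

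### 3.5 A Comparison to Other Uniqueness and Completeness Results

Anthropelos and Žitković [1] study static positions under a strict convexity property of the acceptance set. That property forces the dual optimizers to be equivalent [1, Proposition 2.12], so it excludes the situation of Proposition 2.5. Baes, Koch-Medina and Munari [3] study existence, uniqueness and stability of optimal portfolios for abstract acceptance sets. Theorem 3.2 instead places its hypotheses on the coefficients and the payoffs.

The static position is also the multiplier of a calibration constraint. Chassagneux, Crépey, Loeper and Ruelland [5] prove uniqueness and local Lipschitz stability of such multipliers in semimartingale transport, with bounded characteristics and a regular Markovian cost. Here $\gamma$ may be unbounded and the exotic need only be measurable and suitably integrable. Our stability conclusion is continuity only.

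Market completion theorems [11, 6, 13] imply that suitable options cannot be replicated with the stock under a given Markovian pricing measure. Such a statement does not pass to absolutely continuous measures, as Theorem 4.1 below shows. Finally, the role of correlation in Lemma 3.7 is related to Tehranchi's Hölder-type inequality [14], which also combines powers of a density with functionals of a correlated Brownian motion.

## 4 Varying the Correlation and the Loss Exponent

### 4.1 A Simple Example with Zero Correlation

Take $\mu=b=\nu=0$, $a=\sigma=1$ and $Y=W^2$. Let $A=\{|Y_T|\le1\}$ and $G=\operatorname{sgn}(Y_T)\mathbf 1_{A^c}$. The martingale measure $P(\cdot\mid A)$ has bounded density, and $G$ vanishes under it. Theorem 2.2(b) gives a bounded exotic with an interval of optimal hedges at $g=0$. Conditioning on $\{\pm Y_T>1\}$ shows that this price is interior to $\mathcal P$. Thus Theorem 3.2(b) needs $\nu\ne0$.

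### 4.2 The Exponent Four Is Sharp

**Theorem 4.1.** *Let $p>4$, $\mu=b=\nu=0$, $a=1$, $Y_0=0$ and $\sigma(y)=2+\tanh y$. Let $G=(K-S_T)^+$ with $K>0$. If $T$ is sufficiently small, then $G$ is $Q$-attainable for some $Q\in\mathcal M^a_q$. Consequently, for every $\xi>0$ there are $G^e\in L^p$ and $g\in\operatorname{int}\mathcal P$ for which the optimal static hedge is not unique.*

*Proof.* We construct an implied volatility $\sigma(\bar Y)$ driven by $W^1$ alone, and a measure under which $\bar Y$ stays close to $Y$. Write $H,x$ for the functions $H_1,x_1$ of Section 3.3. In this proof, $O(\cdot)$ denotes a deterministic bound.

**Step 1: auxiliary functions.** Since $p>4$, we can fix

$$\frac3{2(p-1)}<c<c'<\frac12.$$

Define

$$f(t,x)=\tau^{c'}+\int_0^1e^{-rx^2/2}\,r^{c'-1}(1-r)^{-c'-1/2}\,dr.$$

Integration by parts gives $\tau f_t+\frac12f_{xx}+\frac12xf_x=-c'f$. The integral is comparable to $(1+|x|)^{-2c'}$, and its $j$th derivative is $O((1+|x|)^{-2c'-j})$ for $j=1,2$. Hence

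$$f\ge\frac{c_1}{1+|x|},\qquad(1+|x|)|f_x|+(1+x^2)|f_{xx}|\le Cf.\tag{4.1}$$

For $0<\delta<1$, let $\beta$ be smooth, even and convex on $(-\delta,\delta)$. Require it to vanish on $[-\delta/2,\delta/2]$, and to equal $1/(\delta-|\cdot|)$ plus a constant near $\pm\delta$. Assume $T\le\delta^2$, and let $\Lambda_1\ge1$. While $|\bar Y-Y|<\delta$, put

$$z=\frac{\bar Y-Y}{\sqrt\tau},\qquad\phi(t,z)=cz^2+\beta(\sqrt\tau z),$$

$$\iota=\frac{x^2}{x^2+\Lambda_1^2e^{2\phi}},\qquad\psi=-\frac{6zx}{x^2+\Lambda_1^2e^{2\phi}}.$$

Then $\psi x=-6\iota z$ and $|\psi|\le3|z|e^{-\phi}/\Lambda_1$. Also $\phi_t\le0$ and $0\le z\phi_z\le\phi_z^2/(2c)$.

**Step 2: the replicating process.** A bar denotes evaluation at $\bar Y$ in place of $Y$. Let $\bar Y_0=0$ and $d\bar Y=\tau^{-1/2}A\,dt+\psi\,dW^1$, where

$$A=\frac{\bar\sigma^2-\sigma^2}{2\bar\sigma\bar\sigma'\sqrt\tau}+\frac\sigma{\bar\sigma}\psi\bar x-\frac{\sqrt\tau}2\psi^2\Big(\frac{\bar\sigma''}{\bar\sigma'}+\frac{\bar\sigma'}{\bar\sigma}\bar x(\bar x+\bar\sigma\sqrt\tau)\Big).$$

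This is the drift restriction for implied volatility of [12]. By Itô's formula, it makes $V_t=H(t,S_t,\bar Y_t)$ a constant plus an integral against $W^1$, and hence against $S$.

The coefficients are locally Lipschitz. The solution therefore exists up to $\zeta=\lim\zeta_k$, where for large $k$

$$\zeta_k=\inf\{t:|\bar Y_t-Y_t|\ge\delta-1/k\}\wedge(T-1/k).$$

We have $|\sigma''/\sigma'|\le2$, $\bar x=(\sigma/\bar\sigma)x+O(\sqrt\tau)$ and $|\psi|(1+|x|)\le9|z|$. Thus, with an absolute constant $C_0$,

$$|A-(1-6\iota)z|\le C_0\delta|z|.\tag{4.2}$$

**Step 3: a Lyapunov function.** The state variables satisfy

$$dx=\frac x{2\tau}\,dt+\frac{dW^1}{\sqrt\tau}+O(1+|x|)\frac{dt}{\sqrt\tau}+O(1+|x|)\,dW^2,$$

$$dz=\Big(\frac z2+A\Big)\frac{dt}\tau+\frac{\psi\,dW^1-dW^2}{\sqrt\tau}.$$

For a constant $\Lambda_2>0$, put $J=\Lambda_2fe^\phi$ and write

$$\frac{dJ}J=\alpha_0\frac{dt}\tau+\frac{\alpha_1dW^1+\alpha_2dW^2}{\sqrt\tau}.$$

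By (4.1), $\alpha_2=-\phi_z+O(\sqrt\tau)$ and

$$\alpha_0=-c'+\tau\phi_t+\Big(\frac z2+A\Big)\phi_z+\frac{1+\psi^2}2(\phi_{zz}+\phi_z^2)+\psi\phi_z\frac{f_x}f+O\big(\sqrt\tau(1+|\phi_z|)\big).$$

For fixed $\delta$, the terms containing $\psi$ explicitly are $O(1/\Lambda_1)$. The form of $\beta$ also gives $\phi_{zz}\le2c+\varepsilon'\phi_z^2+C_{\varepsilon',\delta}\,\tau$ for every $\varepsilon'>0$.

Fix a small $\varepsilon>0$, depending only on $p,c,c'$. Using (4.2), choose $\delta$ small, then $\Lambda_1$ large, and then $T$ small, so that

$$\alpha_0\le c-c'+\big(\tfrac32-6\iota\big)z\phi_z+\tfrac12\phi_z^2+\varepsilon(1+\phi_z^2),\qquad|\alpha_2+\phi_z|\le\varepsilon.$$

With $\theta=J/(1+J)$, we claim that for large $\Lambda_2$,

$$\alpha_0-\tfrac p2\theta\alpha_2^2\le0.\tag{4.3}$$

Suppose first that $\iota\ge1/2$ and $\sqrt\tau|z|\le\delta/2$. Then $\phi_z=2cz$, so $(\frac32-6\iota)z\phi_z\le-\frac32\phi_z^2$. Hence $\alpha_0\le0$.

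In the remaining cases $J$ is large. If $\iota<1/2$, then $|x|<\Lambda_1e^\phi$, and (4.1) gives $J\ge c_1\Lambda_2/(2\Lambda_1)$. If $\sqrt\tau|z|>\delta/2$, then $J\ge\Lambda_2\inf_{0<\tau\le1}\tau^{c'}e^{c\delta^2/(4\tau)}$, and this infimum is positive. For large $\Lambda_2$ we therefore have $\theta\ge1-\varepsilon$ in both cases, so

$$\alpha_0-\tfrac p2\theta\alpha_2^2\le c-c'+\Big(\frac3{4c}-\frac{p-1}2\Big)\phi_z^2+C_p\,\varepsilon(1+\phi_z^2)\le0.$$

This proves (4.3).

**Step 4: the measure.** Set $\gamma=-(p-1)\theta\alpha_2/\sqrt\tau$ and $D=\mathcal E(\int\gamma\,dW^2)$ on $[0,\zeta)$. The process $\gamma$ is bounded up to each $\zeta_k$, so $D_{\zeta_k}$ is the density of a martingale measure. The $P$-drift of $D^q(1+J)$ equals

$$\tau^{-1}D^qJ\big(\alpha_0-\tfrac p2\theta\alpha_2^2\big)\le0.$$

Hence $\mathbb E[D_{\zeta_k}^q(1+J_{\zeta_k})]\le1+J_0$. The martingale $(D_{\zeta_k})_k$ thus converges in $L^q$ to the density of some $Q\in\mathcal M^a_q$.

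On $\{\zeta<T\}$ we have $J_{\zeta_k}\to\infty$, so Fatou's lemma gives $Q(\zeta<T)=0$. Consequently $V_{\zeta_k}\to G$ boundedly, $Q$-a.s. For every $Q'\in\mathcal M^a$ with $Q'\ll Q$, it follows that $\mathbb E^{Q'}[G]=V_0$. So $G$ is $Q$-attainable, and Theorem 2.2(b) applies with $g=V_0$.

Finally, $V_0$ is the Black–Scholes price at volatility $2$. Constant drifts $\gamma\to\pm\infty$ give prices in $\mathcal P$ that approach the Black–Scholes prices at volatilities $3$ and $1$. Thus $V_0\in\operatorname{int}\mathcal P$. □

## 5 Conclusions

Uniqueness of the static hedge is governed by attainability of the hedging options under the dual optimizer. Under the hypotheses of Theorem 3.2, attainability is impossible for every bounded exotic, loss exponent and threshold. This includes the small thresholds at which the dual optimizer ceases to be equivalent. For puts and $L^p$ exotics, the guarantee ends exactly at $p=4$.

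The diffusion proofs use the upper and lower bounds on volatility, so they do not cover models such as Heston's. They also give no modulus of continuity for the hedge as a function of option prices.

## A The $q$-Optimal Measure

We verify (3.2), which is a case of Hobson's representation [8], using the distortion transformation of [16]. Let $d=1-p\nu'^2$. Let $\tilde Y$ be the diffusion with drift $b-q\nu a\vartheta$ and diffusion coefficient $a$, and define

$$j(t,y)=\frac1d\log\mathbb E\Big[\exp\Big(d\,\frac{q(q-1)}2\int_t^T\vartheta^2(\tilde Y_s)\,ds\Big)\,\Big|\,\tilde Y_t=y\Big].$$

When $d=0$, take the limit of this expression.

By Assumption 3.1 and differentiability of the stochastic flow, $j$ is $C^{1,2}$ and $j_y$ is bounded. The Feynman–Kac formula gives $j(T,\cdot)=0$ and

$$j_t+\tfrac12a^2j_{yy}+(b-q\nu a\vartheta)j_y+\tfrac d2a^2j_y^2+\tfrac{q(q-1)}2\vartheta^2=0.$$

Put $\gamma^\circ=-(p-1)\nu'aj_y$ and $\pi=\nu aj_y-(q-1)\vartheta$. Itô's formula and this equation yield

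$$(q-1)\log D^\circ_t+j(t,Y_t)=j(0,Y_0)+\log\Pi_t.$$

At $t=T$ this is (3.2), with $c_0=e^{j(0,Y_0)}$.
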